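# Precedence-Constrained Min Sum Set Cover by Counting Late Items

Claude

*Autonomous unpublished manuscript*

## Abstract

McClintock, Mestre and Wirth proved that Precedence-Constrained Min Sum Set Cover (PCMSSC) on $m$ sets has a $4\sqrt m$-approximation. They reduce it, at the cost of a factor 4, to finding a precedence-closed subfamily of maximum density, which they approximate within $\sqrt m$. We give a short proof of this theorem, with the same algorithms and constants. One double count replaces the histogram argument.

The same count gives a $2\sqrt m$-approximation that makes no use of density. We also simplify the hardness proof. Assuming the case of the Planted Dense Subgraph Conjecture used in the original paper, we rule out polynomial-time approximation factors in $O(m^{1/11-\varepsilon})$, for every $\varepsilon>0$.

**Keywords and phrases** min sum set cover, precedence constraints, double counting, planted dense subgraph

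## 1 Introduction

This paper gives simpler proofs for the Precedence-Constrained Min Sum Set Cover problem of McClintock, Mestre and Wirth [10].

**Problem definition.** An instance of PCMSSC consists of an indexed family $\mathcal F$ of $m$ sets, whose union $U$ has $n$ items, and an acyclic relation $\prec$ on $\mathcal F$. A solution orders $\mathcal F$ so that $A$ comes before $B$ whenever $A\prec B$. The *cover time* $\tau(u)$ of an item $u$ is the position of the first set containing it. The cost to be minimized is $\sum_u\tau(u)$.

A subfamily is *closed* if it contains the predecessors of each of its members. We write $\mathcal P[S]$ for the smallest closed subfamily containing $S$, and $h$ for $\max_S|\mathcal P[S]|$.

### 1.1 Application

The motivation in [10] is software testing. A set lists the faults that one test exposes, and $\prec$ records which tests must be run before which. The cost is then proportional to the average time until a fault is found.

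### 1.2 Theoretical context

With no precedence constraints the problem is Min Sum Set Cover (MSSC), and the greedy algorithm is a 4-approximation. This is implicit in work of Bar-Noy et al. [2]. Feige, Lovász and Tetali [7] gave the standard proof: assign prices to the items, draw one histogram of the prices and one of the optimal cover times, shrink the first, and show that it fits inside the second.

McClintock et al. extend that proof to an algorithm that schedules a block of sets at a time, as Chekuri and Motwani [5] do for weighted completion time. Histograms are also used in the general framework of Happach, Hellerstein and Lidbetter [8], and in Szyfelbein's recent extension to parallel machines [13].

Our starting point comes from adaptive submodular cover. Al-Thani, Cui and Nagarajan [1], refining an analysis of Im, Nagarajan and van der Zwaan [9], compare the greedy algorithm at each time with the optimum at a proportionally earlier time. Their algorithm makes one selection per step, without precedence constraints. Their analysis, through a double integral of a normalized greedy score, includes the factor 4 for MSSC. We borrow the comparison of times and turn it into a single count that also works for blocks.

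**Key sub-problem definition.** Let $\mathcal G$ be a family with precedence constraints, and let $R$ be a non-empty set of items covered by $\mathcal G$. The *density* of a non-empty subfamily $\mathcal A$ is the number of items of $R$ that it covers, divided by $|\mathcal A|$. Max-Density Precedence-Closed Subfamily (MDPCS) asks for a closed subfamily of $\mathcal G$ of largest density.

### 1.3 Our results

We first reprove the main theorem of [10]. An $\alpha$-approximation for MDPCS gives a $4\alpha$-approximation for PCMSSC (Section 2), and $\alpha=\sqrt m$ is achievable (Section 3). The reduction needs no prices, no sorting of items and no geometry. We bound the greedy cost by a quantity $C$ and show directly that
$$C\le 2\alpha\,\mathrm{OPT}+C/2 .$$
For MDPCS we use one averaging step. It also gives the guarantee of [10] for forests of out-trees, for which that paper needs a separate recursive algorithm.

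Section 4 applies the count to a different algorithm, with ratio $2\sqrt m$. A reader who wants only the approximability of PCMSSC needs just inequality (1) and that section.

Section 5 simplifies the lower bound. Under the planted dense subgraph assumption of [10], we exclude factors in $O(m^{1/11-\varepsilon})$ and in $O(n^{1/5-\varepsilon})$. The exponents in [10] are $1/12$ and $1/6$.

No proof below relies on a result from the literature.

## 2 Reduction to Max-Density Precedence-Closed Subfamily

Fix an optimal ordering, with cover times $\tau^*$ and cost $\mathrm{OPT}$. For real $t\ge0$, let $\mathcal O_t$ consist of its sets in positions at most $t$. This family is closed, has at most $t$ members, and covers every item with $\tau^*(u)\le t$.

Given $c>0$ and a positive integer $g(u)$ for each item, call $u$ *late at* the integer $s$ if
$$c\,\tau^*(u)<s\le g(u).$$
Let $L_s$ be the set of items late at $s$. Item $u$ is late at no fewer than $g(u)-c\,\tau^*(u)$ integers, so
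$$\sum_u g(u)\;\le\;c\cdot\mathrm{OPT}+\sum_{s\ge1}|L_s|. \tag{1}$$

Let $D$ be a polynomial-time algorithm for MDPCS that is within a factor $\alpha$ of optimal on every call made below. If its guarantee is non-decreasing in the numbers of sets and items, we can take $\alpha$ to be the guarantee for $m$ and $n$.

> **Algorithm 1** (the greedy scheme of [10]). For $i=1,2,\dots$, while some item is uncovered:
> 1. Let $\mathcal G_i$ be the unscheduled sets and $R_i$ the uncovered items.
> 2. Append the block $\mathcal A_i=D(\mathcal G_i,R_i)$ in topological order.
>
> Finally, append the remaining sets in topological order.

Every block has positive density, so there are at most $n$ iterations. The ordering is feasible because each $\mathcal A_i$ is closed in $\mathcal G_i$.

▶ **Lemma 1.** *Algorithm 1 is a $4\alpha$-approximation for PCMSSC.*

**Proof.** Let block $i$ end at position $m_i$, and let $X_i$ be the items it newly covers. Put $g(u)=m_i$ for $u\in X_i$. The cost is at most
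$$C=\sum_u g(u)=\sum_i m_i|X_i|.$$

Take $c=2\alpha$, and fix a position $s$ in block $i$. An item late at $s$ belongs to $R_i$ and is covered by $\mathcal O_{s/(2\alpha)}$. It is therefore covered by $\mathcal O_{s/(2\alpha)}\cap\mathcal G_i$, a closed subfamily of $\mathcal G_i$ with at most $m_i/(2\alpha)$ members. By the guarantee of $D$, such a subfamily covers at most $\alpha|X_i|/|\mathcal A_i|$ items of $R_i$ per member. Hence
$$|L_s|\le\frac{m_i|X_i|}{2|\mathcal A_i|}.$$

Block $i$ has $|\mathcal A_i|$ positions, and no item is late after the last block. So $\sum_s|L_s|\le C/2$. Now (1) gives $C\le2\alpha\,\mathrm{OPT}+C/2$, that is, $C\le4\alpha\,\mathrm{OPT}$. ◀

## 3 Algorithms for Max-Density Precedence-Closed Subfamily

In this section $\mathcal P[S]$ and $h$ refer to the input family $\mathcal G$, which has at most $m$ sets.

### 3.1 Greedy

> **Algorithm 2** (from [10]). Return the densest of $\mathcal G$ and the families $\mathcal P[S]$, for $S\in\mathcal G$.

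▶ **Lemma 2.** *Algorithm 2 approximates MDPCS within $\min(\sqrt m,h)$. If some $\mathcal P[S]$ has density at least 1, it also approximates MDPCS within $\sqrt n$.*

**Proof.** Let an optimal subfamily have $k$ members and density $\delta$. It covers $k\delta$ items of $R$, so one of its members, $S$, contains at least $\delta$ of them. Since the subfamily contains $\mathcal P[S]$, the density of $\mathcal P[S]$ is at least $\delta/\min(k,h)$. The density of $\mathcal G$ is at least $k\delta/m$. The ratio is thus at most $\min(k,m/k,h)\le\min(\sqrt m,h)$.

Under the extra hypothesis the ratio is also at most $\delta\le n/k$, and $\min(k,n/k)\le\sqrt n$. ◀

Lemmas 1 and 2 together give the main theorem.

▶ **Theorem 3.** *PCMSSC has a polynomial-time $4\sqrt m$-approximation.*

### 3.2 Forests

In a forest of out-trees, $\mathcal P[S]$ is the path from a root to $S$. So $h$ is the largest tree height, counted in sets, and Lemma 2 already approximates MDPCS within this height.

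For a forest of in-trees, we recall the argument of [10]. A closed subfamily is the disjoint union of the families $\mathcal P[S]$, where $S$ ranges over its members with no successor in it. Its coverage is at most the sum of theirs, so one of them is at least as dense as the whole. Hence Algorithm 2 is exact.

Both forest structures survive the removal of scheduled sets. Lemma 1 therefore gives ratios $4h$ and $4$, respectively, for PCMSSC.

## 4 A direct algorithm

Densities can be avoided by letting a set compete only once enough rounds have passed. Here $\mathcal P[S]$ is always taken in the original family $\mathcal F$.

> **Algorithm 3.** In rounds $s=1,2,\dots$, while some item is uncovered:
> 1. Call $S$ *eligible* if $|\mathcal P[S]|\le s/2$. If no set is eligible, skip the round.
> 2. Choose an eligible $S$ containing the most uncovered items.
> 3. Append the unscheduled members of $\mathcal P[S]$ in topological order.
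>
> Finally, append the remaining sets in topological order.

The ordering is feasible. From round $2m$ onward all sets are eligible and each round covers a new item, so there are at most $2m+n$ rounds.

▶ **Theorem 4.** *Algorithm 3 is a $2\sqrt m$-approximation for PCMSSC.*

**Proof.** Let $X_s$ be the items first covered in round $s$, and put $g(u)=s$ for $u\in X_s$. Write $C=\sum_u g(u)=\sum_s s|X_s|$, and take $c=2$.

An item late at $s$ is uncovered when round $s$ begins, and is covered by $\mathcal O_{s/2}$. This family is closed and has at most $s/2$ members, so all its members are eligible. By the greedy choice, each contains at most $|X_s|$ uncovered items. Thus $|L_s|\le s|X_s|/2$. Now (1) gives $C\le2\,\mathrm{OPT}+C/2$, so $C\le4\,\mathrm{OPT}$.

The first $r$ rounds append at most $\sum_{s\le r}\lfloor s/2\rfloor=\lfloor r^2/4\rfloor$ sets. Therefore
$$\tau(u)\le\min\bigl(m,\;g(u)^2/4\bigr)\le\sqrt m\cdot g(u)/2 .$$
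Summing over the items, the cost is at most $\sqrt m\,C/2\le2\sqrt m\,\mathrm{OPT}$. ◀

## 5 Hardness of approximation

We assume the following case of the Planted Dense Subgraph Conjecture [4]. It has the parameters used in [10].

▶ **Conjecture 5.** *Fix $\gamma\in(0,1/2)$, and let $k=\lceil\sqrt N\rceil$. No probabilistic polynomial-time algorithm distinguishes the following distributions with success probability $1-o(1)$.*

- *Unplanted: the random graph $G(N,N^{-1/2})$.*
- *Planted: the same graph, with an independent $G(k,k^{-1/2-\gamma})$ added on $k$ uniformly chosen vertices.*

We keep the vertex sets, edge sets and precedence constraints of [10], a construction inspired there by Burge, Munagala and Srivastava [3]. In [10], an edge set is the intersection of two random sets attached to its endpoints. We give each edge a single independent random item instead. This removes the dependence between edges, and with it all the Chernoff bounds. Chlamtáč, Makarychev and Vakilian [6] use random items in a similar way for Red-Blue Set Cover.

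▶ **Theorem 6.** *Assume Conjecture 5, and let $\varepsilon>0$. No polynomial-time algorithm approximates PCMSSC within $O(m^{1/11-\varepsilon})$, and none does so within $O(n^{1/5-\varepsilon})$.*

**Proof.** We may assume $\varepsilon<1/11$. Put $\gamma=\varepsilon/2$ and
$$q=\lceil N^{3/4-\gamma}\rceil,\qquad n=\lceil N^{5/8}\rceil,\qquad \lambda=\lceil N^{1/8}\rceil,\qquad x=\lceil N^{5/8-\gamma}\rceil .$$
Colour the edges of the input graph independently and uniformly from $\{1,\dots,q\}$, and delete those whose colour exceeds $n$. The universe is $U=\{1,\dots,n\}$, and the family consists of:

- $\lambda$ empty sets for each vertex, called its *copies*;
- for each surviving edge, the singleton of its colour, preceded by all copies of both endpoints;
- the set $U$, preceded by every other set.

(To avoid empty sets, put one common dummy item in all the copies. This adds 1 to every cost.) Below, "whp" means with probability $1-o(1)$ as $N\to\infty$.

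**Planted component.** A fixed colour is missing from the planted edges with probability
$$\bigl(1-k^{-1/2-\gamma}/q\bigr)^{\binom k2}=\exp\bigl(-\Omega(N^{\gamma/2})\bigr).$$
By a union bound, whp all $n$ colours occur on planted edges. Schedule first the copies of the planted vertices, and then one planted edge of each colour. This shows that
$$\mathrm{OPT}\le n(\lambda k+n)=O(nN^{5/8}).$$

**No planted component.** The surviving edges form $G(N,p)$, where $p=N^{-1/2}n/q=\Theta(N^{-5/8+\gamma})$. Let $\ell=\lceil n/2\rceil$. The probability that some $x$ vertices span at least $\ell$ surviving edges is at most
$$N^x\binom{\binom x2}{\ell}p^\ell\le N^x\left(\frac{e\,x^2p}{n}\right)^{\ell}=o(1),$$
because $x^2p/n=O(N^{-\gamma})$ and $x\log N=o(\ell)$.

Suppose no such vertices exist, and consider the first $\lambda x$ sets of any feasible ordering. At most $x$ vertices have all their copies among them, and the set $U$ is not among them. So they cover fewer than $n/2$ items. Hence whp every solution costs at least
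$$T=n\lambda x/2=\Omega(nN^{3/4-\gamma}).$$

**The gap.** In the planted case, the expected value of $m$ is at most $\lambda N+pN^2+k^2+1=O(N^{11/8+\gamma})$. By Markov's inequality, whp $m\le N^{11/8+2\gamma}$. Both $m^{1/11-\varepsilon}$ and $n^{1/5-\varepsilon}$ are then $O(N^{1/8-5\varepsilon/8})$, which is $o(N^{1/8-\gamma})$.

An algorithm with either ratio would therefore return, whp, a solution of cost $o(nN^{3/4-\gamma})$ in the planted case. Comparing the returned cost with $T$ would distinguish the two distributions whp, contrary to Conjecture 5. ◀

## 6 Related work

Munagala et al. [11] prove the factor 4 for MSSC with costs on the sets, using linear programming duality. The theorem of Happach et al. [8] covers subadditive costs and union-closed families of feasible prefixes. It contains Lemma 1 as a special case.

Szyfelbein and Dereniowski [14] study partial covering and decision trees under precedence constraints. They select closures $\mathcal P[S]$ of bounded size by density, and use exponentially growing budgets for the min-sum objective. Algorithm 3 also limits the size of a closure, but raises the limit linearly and ranks sets by coverage alone. Setting aside expensive sets before running a greedy algorithm is also the idea behind Peleg's algorithm for Red-Blue Set Cover [12].

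For forests of out-trees, Szyfelbein [13] obtains an $O(\log m)$-approximation through Group Steiner Orienteering. This is better than the bound of Section 3.2 when the trees are tall.

Finding few vertices that span an edge of every colour, the task underlying Section 5, is the Minimum Rainbow Subgraph problem. Tirodkar and Vishwanathan [15] study its approximability and its relation to dense subgraph problems.
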